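\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathcal{R}}
\newcommand{\score}{\mathrm{sc}}

\title{Monotonicity and Voter Replacement in Votewise Rationalizations of Condorcet-Consistent Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Every metric on votes defines a voting rule: elect the candidates who can be made Condorcet winners at the least total distance. The swap distance gives Dodgson's rule, which is not monotone. The discrete distance gives the voter replacement rule of Elkind, Faliszewski and Slinko, which is. We ask which other metrics give monotone rules. For neutral metrics and at least five candidates, we prove that the scores of every such monotone rule are within a factor of $3$ of those of a voter replacement rule in which the price of a voter depends only on the position of the candidate in his vote. All of these priced rules are monotone, and the factor is attained for the prices we construct. In the same setting, the voter replacement rule is the only monotone rule that always elects both first choices when there are two voters. We also show that, with respect to the Condorcet consensus, no votewise distance, neutral or not, rationalizes Maximin (for three or more candidates) or Young's rule (for five or more).
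\end{abstract}

\section{Introduction}\label{sec:intro}

When an election has no Condorcet winner, a long tradition recommends electing the candidate who comes closest to being one. Dodgson's rule measures closeness by the number of swaps of adjacent candidates, and the rule of Young (1977) by the number of voters who have to be left out. Distance rationalizability (Nitzan, 1981; Meskanen \& Nurmi, 2008) turns this into a general recipe, whose ingredients are a class of consensus elections and a distance. If the ingredients are unrestricted, almost any rule can be obtained (Campbell \& Nitzan, 1986). Attention has therefore moved to \emph{votewise} distances, which apply a fixed metric to each vote and combine the results by a norm, most often by adding them up (Elkind, Faliszewski, \& Slinko, 2015).

Elkind, Faliszewski, and Slinko (2012) rationalized Young's rule and Maximin by distances that alter the set of voters. They also found that the Hamming distance, which is votewise, yields a different rule, and named it the \emph{voter replacement rule}. This rule differs from Dodgson's only in what it charges for changing a vote. Yet a Dodgson winner can lose by being ranked higher (Fishburn, 1977; Brandt, 2009), whereas the voter replacement rule is easily seen to be monotone. What else lies on the monotone side? In particular, can Dodgson's rule be repaired by a better metric, one that still charges much less for moving a candidate up one place than for moving her to the top?

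To our knowledge, no necessary conditions for monotonicity are known for this family of rules. The closest work is that of Elkind, Faliszewski, and Slinko (2011), who give sufficient conditions for a votewise rule to be monotone, aimed at the unanimity and majority consensus classes. Aubin et al.\ (2026) examine monotonicity for rules that select a ranking closest to the profile. Hadjibeyli and Wilson (2016) improve the sufficient conditions for several other axioms and show that the voter replacement rule is not homogeneous. Outside the framework of distances, Caragiannis, Kaklamanis, Karanikolas, and Procaccia (2014) construct a monotone rule whose scores approximate Dodgson scores within a factor of $2$.

Our first goal is to describe the monotone rules that come from adding up a neutral metric, when there are $m\ge5$ candidates. There is a natural family of them. Fix nondecreasing prices for the positions, and let a candidate replace a voter at the price of the position she holds in his vote. We prove that every monotone rule agrees with a member of this family up to a factor of $3$ in the scores, whatever $m$ is (Theorem~\ref{thm:structure}). Consequently, none of them approximates Dodgson scores within a factor smaller than $(m-2)/2$. The argument relies on the symmetry of the metric, the same axiom that made Young's rule hard to rationalize.

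Our second goal is an exact characterization. Among the rules given by neutral metrics, monotonicity singles out the voter replacement rule as soon as it is combined with any one of three conditions: a requirement on two-voter elections (for $m\ge 5$), independence of Pareto-dominated candidates, or a consistency requirement on the metrics used for different candidate sets (Theorem~\ref{thm:char}). Finally, Elkind et al.\ (2012) asked whether Young's rule and Maximin have votewise rationalizations. For the Condorcet consensus we show that they do not, for any metric and any monotone norm, once there are at least five and at least three candidates, respectively (Theorem~\ref{thm:young}).

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:main} contains the results and their proofs, and Section~\ref{sec:conclusions} lists the questions that remain.

\section{Preliminaries}\label{sec:prelim}

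Let $C$ be a set of $m\ge2$ candidates. A \emph{vote} is a strict total order over $C$; its positions are numbered from $1$ (first) to $m$ (last). An \emph{election} is a nonempty finite list of votes, and a \emph{voting rule} assigns a set of winners to each election. The \emph{margin} $M(x,y)$ is the number of voters who prefer $x$ to $y$ minus the number who prefer $y$ to $x$. We say that $x$ \emph{beats} $y$ if $M(x,y)>0$. A candidate who beats every other candidate is the \emph{Condorcet winner}.

Let $d$ be a real-valued metric on the votes over $C$. A \emph{move} changes a vote $u$ into a different vote $u'$, and its \emph{cost} is $d(u,u')$. In this move $x$ \emph{passes} $y$ if $x$ is below $y$ in $u$ and above $y$ in $u'$. The reverse move has the same cost. The metric is \emph{neutral} if it is invariant under permutations of the candidates, so that the cost of a move depends only on how it permutes the positions.

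\begin{definition}
For each $n$, let $N_n$ be a norm on $\mathbb{R}^n$ that is nondecreasing in each coordinate on the nonnegative orthant. The \emph{votewise distance} between elections $(u_1,\dots,u_n)$ and $(u'_1,\dots,u'_n)$ is $N_n(d(u_1,u'_1),\dots,d(u_n,u'_n))$. The \emph{score} $\score(c)$ of a candidate $c$ is the least distance to an election with the same voters in which $c$ is the Condorcet winner. The distance \emph{rationalizes} the rule that elects the candidates of least score. We write $\R_d$ for this rule when the distance is \emph{additive}, that is, when each $N_n$ is the $\ell_1$-norm.
\end{definition}

All rationalizations in this paper are thus with respect to the Condorcet consensus. Distances are additive unless we say otherwise. If $d$ counts swaps of adjacent candidates, then $\R_d$ is Dodgson's rule. If every move costs $1$, then $\R_d$ is the voter replacement rule, and we denote its score by $s_r$.

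Young's rule elects the candidates who become Condorcet winners after the deletion of the fewest voters; this number is $+\infty$ if no deletion works. Maximin elects the candidates $x$ who maximize $\min_{y\ne x}M(x,y)$.

\begin{definition}
A rule is \emph{monotone} if a winner remains a winner whenever she is moved up in some votes, the relative order of the other candidates being unchanged. A rule defined for all finite candidate sets is \emph{Pareto-independent} if, whenever all voters prefer $y$ to $z$, deleting $z$ does not change the set of winners.
\end{definition}

Pareto-independence is the reduction principle of Fishburn (1973). Ching (1996) uses it to characterize Plurality.

Our last definition attaches prices to voters, as in the bribery problems of Faliszewski, Hemaspaandra, and Hemaspaandra (2009). Here, however, the price depends on who is paying.

\begin{definition}
A set $S$ of voters \emph{suffices} for $c$ if moving $c$ to the top of their votes makes her the Condorcet winner. Given prices $\pi=(\pi_1,\dots,\pi_m)$, let $s_\pi(c)$ be the least total price of a set that suffices for $c$, where a voter who ranks $c$ in position $j$ has price $\pi_j$. If $0=\pi_1<\pi_2\le\dots\le\pi_m$, the rule that elects the candidates minimizing $s_\pi$ is called a \emph{positional replacement rule}.
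\end{definition}

The prices $(0,1,\dots,1)$ give the voter replacement rule.

\section{Main Results}\label{sec:main}

We summarize a neutral metric $d$ by three sequences of numbers. For $2\le j\le m$,
\begin{itemize}
\item $w_j$ is the least cost of a move that changes the occupant of at least one of the positions $j,\dots,m$;
\item $g_j$ is the least cost of a move in which the candidate in position $j$ passes the one in position $1$;
\item $L_j$ is the least cost of a move that takes the candidate in position $j$ to position $1$.
\end{itemize}
Put $w_1=L_1=0$. Then $w_2\le\dots\le w_m$, and $w_2>0$ is the least cost of any move. A move in which the candidate in position $j$ passes somebody cannot fix all of the positions $j,\dots,m$, so it costs at least $w_j$. In particular, $w_j\le g_j\le L_j$. Moreover, for every candidate $c$ in every election,
\begin{equation}\label{eq:sandwich}
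s_w(c)\le\score(c)\le s_L(c).
\end{equation}
The upper bound is immediate. For the lower bound, take any moves that make $c$ the Condorcet winner, and note that the voters in whose votes she passes somebody suffice for her.

For the swap distance the two bounds are far apart, since $w_j=1$ and $L_j=j-1$. We begin with the opposite extreme.

\begin{proposition}\label{prop:positional}
Every positional replacement rule is monotone and equals $\R_d$ for some neutral metric $d$.
\end{proposition}
\begin{proof}
For $u\ne u'$ let $d(u,u')=\pi_k$, where $k$ is the last position in which $u$ and $u'$ differ. Since the prices are nondecreasing, $d(u,u'')\le\max\{d(u,u'),d(u',u'')\}$, so $d$ is a metric. It is neutral and has $w_j=L_j=\pi_j$. Hence $\score=s_\pi$ by~\eqref{eq:sandwich}.

Suppose that $c$ is moved up. Every set that sufficed for $c$ still does, and her prices do not increase. Every set that now suffices for another candidate did so before, and that candidate's prices do not decrease. So if $c$ was a winner, she remains one.
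\end{proof}

We will show that monotonicity always forces $w$ and $L$ to be close. Several of our elections contain $K$ copies of a fixed list of votes, where $K$ is chosen last and is sufficiently large. Call a margin \emph{large} if it tends to $+\infty$ with $K$. A bounded number of moves cannot overturn a large margin, and the score of a candidate who is beaten by a large margin tends to infinity.

\begin{proposition}\label{prop:order}
Let $d$ be neutral and $\R_d$ monotone.
\begin{itemize}
\item[(i)] If $L_k=\min\{L_2,\dots,L_m\}$, then $L_j=L_k$ for $2\le j\le k$. In particular, $L_2=\min\{L_2,\dots,L_m\}$.
\item[(ii)] $g_2\le g_3\le\dots\le g_m$.
\end{itemize}
\end{proposition}
\begin{proof}
Fix $2\le j<k\le m$ and two candidates $a,b$. Let $u$ be a vote with $a$ first and $b$ in position $k$, and let $v$ be a vote with $b$ first and $a$ in position $k$.

(i) With two voters, a Condorcet winner must be first in both votes. So in the election $(u,v)$ the candidates $a$ and $b$ have score $L_k$, and any other candidate has score at least $2L_k$. Thus $a$ wins. Move $a$ up to position $j$ in $v$. Her score becomes $L_j$, and that of $b$ is still $L_k$. Monotonicity gives $L_j\le L_k$.

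(ii) Add to $(u,v)$ exactly $K$ copies of every vote that has one of $a,b$ first and the other in position $j$. Then $M(a,b)=0$. Each of $a,b$ is first in half of the votes. Since $j<m$, she is also above any third candidate in at least $K$ of the other votes, and so beats that candidate by a large margin. Hence $\score(a)=\score(b)=\min\{g_j,g_k\}$, and both win. Move $a$ up to position $j$ in $v$. Her score becomes $g_j$, and that of $b$ does not change. Monotonicity gives $g_j\le g_k$.
\end{proof}

The next proposition is the main step. It says that, from any position but the last, passing the leader is as cheap as passing anybody at all.

\begin{proposition}\label{prop:leader}
Let $m\ge5$, let $d$ be neutral, and let $\R_d$ be monotone. Then $g_j=w_j$ for $2\le j\le m-1$.
\end{proposition}
\begin{proof}
Put $t=w_j$ and suppose that $g_j>t$. By Proposition~\ref{prop:order}(ii), $g_k>t$ for all $k\ge j$, including $k=m-1$ and $k=m$. We first find a vote $v$ in which moving a candidate $a$ up makes it cheaper for a rival $b$ to pass a set $T$ of one or two other candidates.

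\emph{Case 1: the last candidate cannot pass the second one at cost at most $t$.} Take a move of cost $t$ whose last changed position is some $k\ge j$. The candidate in position $k$ passes somebody in this move. Let $i$ be the least position whose occupant can be passed from position $k$ at cost at most $t$. Since $g_k>t$, we have $2\le i<k$. Let $v$ have candidates $e,a,b$ in positions $i-1,i,k$, and put $T=\{e\}$.

\emph{Case 2: the last candidate can pass the second one at cost at most $t$.} Then in some move of cost at most $t$ the last candidate passes at least two others. Indeed, if she passes only the second candidate, the latter ends up last, and the reverse move takes the last candidate to position $2$. Among the pairs of positions $i<i'$ whose occupants can both be passed from position $m$ in one move of cost at most $t$, choose one with $i$ least. Since $g_m>t$, we have $i\ge2$. Let $v$ have candidates $e,a,f,b$ in positions $i-1,i,i',m$, and put $T=\{e,f\}$.

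In both cases, let $v'$ be obtained from $v$ by moving $a$ up one place. From $v'$, candidate $b$ can pass all of $T$ at cost at most $t$. Call a vote \emph{resistant} if every move from it in which $b$ passes exactly $h\ge1$ members of $T$ costs more than $ht/|T|$. The vote $v$ is resistant: passing all of $T$ costs more than $t$ by the choice of $i$, and in Case~2 passing one member costs at least $w_m\ge t$.

Next we build a background of resistant votes. Let $H$ consist of all votes that have a member of $T$ first, $b$ in position $m-1$, and a candidate outside $T$ last. These are resistant because $g_{m-1}>t$ and $w_{m-1}\ge t$. In Case~1, add to $H$ one vote $a\succ e\succ\dots\succ b$, which is resistant by the assumption of that case. Every vote in $H$ ranks all of $T$ above $b$.

The \emph{partner} of $u\in H$ ranks $a$ and $b$ in the first two positions, in the order opposite to that in $u$, followed by the other candidates in a fixed order. Partners are vacuously resistant. Let $B$ be the list of all votes in $H$, each together with its partner. A vote and its partner contribute $0$ to $M(b,x)$ for $x\in T\cup\{a\}$, and a nonnegative amount to every other margin of $a$ or of $b$. It follows that in $B$
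\[
M(b,x)=0\ \ (x\in T\cup\{a\}),\qquad M(b,x)>0\ \ (x\notin T\cup\{a,b\}),\qquad M(a,x)>0\ \ (x\notin\{a,b\}).
\]
For the strict inequalities, note that each $x\notin T\cup\{a,b\}$ is last in some vote of $H$. Each $x\in T$ is below $a$ in some vote of $H$: in Case~1 take the added vote, and in Case~2 take a vote beginning with $e\succ a\succ f$ or $f\succ a\succ e$, which exists as $m\ge5$.

Let $u_0\in H$ rank $a$ last, and let $u_1$ be the partner vote that begins with $b\succ a$. Both occur in $B$. Together they contribute $2$ to $M(b,a)$ and $0$ to $M(b,x)$ for $x\in T$. Let $\varphi>0$ be the least cost of a move from a vote of $B$ in which $a$ passes $b$. There are finitely many moves, so for some $\eta>1$ every move from a resistant vote in which $b$ passes $h$ members of $T$ costs at least $\eta ht/|T|$. Taking $\ell$ big enough, we can choose integers $\ell,r\ge2$ with
\[
t\ell<r\varphi\le\eta t\ell .
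\]

Let $E$ consist of $K$ copies of $B$, $2\ell-2$ copies of $v$, and $\ell+r-2$ further copies of each of $u_0$ and $u_1$. Let $E'$ be obtained from $E$ by replacing these $2\ell-2$ copies of $v$ with $v'$. In both elections
\[
M(b,a)=2r-2>0,\qquad M(b,x)=-(2\ell-2)\quad(x\in T),
\]
and all other margins of $a$ and of $b$ are large. So only $a$ and $b$ can win.

Candidate $a$ has to pass $b$ in $r$ votes. Every vote that ranks $b$ above $a$ occurs in $B$, and is therefore present at least $K$ times. Hence $\score(a)=r\varphi$ in both elections. Candidate $b$ has to pass each member of $T$ in $\ell$ votes. All votes of $E$ are resistant, so in $E$ we have $\score(b)\ge\eta t\ell\ge r\varphi$. In $E'$ she can pass all of $T$ in $\ell\le2\ell-2$ copies of $v'$. This does not reduce $M(b,a)$, because $a$ is above $b$ in $v'$. So in $E'$ we have $\score(b)\le t\ell<r\varphi$. Thus $a$ wins $E$ but not $E'$, contradicting monotonicity.
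\end{proof}

This already rules out the most obvious repair of Dodgson's rule. Give the swap of positions $i$ and $i+1$ an arbitrary cost $\alpha_i>0$, and let $d$ be the least total cost of a sequence of swaps. Then $w_3\le\alpha_2$. For the third candidate to pass the first, we need a swap of positions $2$ and $3$ and at least one more swap, so $g_3>\alpha_2$. Hence for $m\ge5$ no choice of the $\alpha_i$ gives a monotone rule.

A candidate who passes the leader need not get anywhere near the top, since the leader may simply fall. However, the reverse move then lifts a candidate to the top from an even lower position. This observation leads to our main theorem.

\begin{theorem}\label{thm:structure}
Let $m\ge5$, let $d$ be a neutral metric, and suppose that $\R_d$ is monotone. Then $L_j\le2w_j$ for $j\le m-1$, and $L_m\le3w_m$. Consequently, the positional replacement rule with prices $w$ satisfies
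\[
s_w(c)\le\score(c)\le3\,s_w(c)
\]
for every candidate $c$ in every election.
\end{theorem}
\begin{proof}
We prove $L_j\le2w_j$ by induction on $j$, the case $j=1$ being trivial. Let $2\le j\le m-1$ and $t=w_j$. By Proposition~\ref{prop:leader}, in some move of cost $t$ the candidate in position $j$ passes the leader. Let $i<k$ be the positions of these two candidates after the move. The reverse move shows that $L_k\le t$. By the triangle inequality $L_j\le t+L_i$, so it is enough to prove that $L_i\le t$.

This is trivial if $i=1$, and follows from Proposition~\ref{prop:order}(i) if $i=2$. If $2w_i\le t$, then $w_i<w_j$, so $i<j$, and the induction hypothesis gives $L_i\le2w_i\le t$. We may therefore assume that $3\le i\le m-1$ and $2w_i>t$.

Choose a set $T$ of $i-1$ candidates, a candidate $a\in T$, and a candidate $b\notin T$. We use the following votes:
\begin{itemize}
\item a vote $u$ in which $a$ is first and the set of candidates above $b$ is exactly $T$;
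\item for each $e\in T$, a vote $u_e$ with $b$ in position $m-1$ and $e$ last, and with $a$ first if $e\ne a$;
\item for each $x\notin\{a,b\}$, a vote $v_x$ with $b$ first, $a$ in position $j$, and $x$ last.
\end{itemize}
Let $B_x$ consist of $u$, all the votes $u_e$, and $i-2\ge1$ copies of $v_x$. This list has $2(i-1)$ votes. Every candidate other than $b$ is above $b$ in exactly $i-1$ of them, so $b$ ties with everybody. Candidate $a$ is first in half of them, so her margins are nonnegative, and $M(a,x)>0$.

Let $E'$ consist of $K$ copies of every list $B_x$, one extra copy of $u$, and one extra copy of some $v_x$. In $E'$, candidate $b$ ties with each member of $T$ and beats everybody else by a margin of exactly $2$. Let $E$ be obtained from $E'$ by moving $b$ down to position $k$ in the extra copy of $u$.

In both elections $a$ ties with $b$ and beats everybody else by a large margin, so only $a$ and $b$ can win. Candidate $a$ can pass $b$ in a vote $v_x$, where the least cost is $g_j=t$, or in $u_a$, where it is at least $w_m\ge t$. Hence $\score(a)=t$ in both elections. In $E$, taking $b$ to the top of the modified vote makes her the Condorcet winner, so $\score(b)\le L_k\le t$ and $b$ wins. By monotonicity $b$ wins $E'$. So some moves of total cost at most $t$ make her the Condorcet winner of $E'$.

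In these moves $b$ passes every member of $T$. A move from $u_e$ in which she passes somebody costs at least $w_{m-1}\ge t$. It would thus be the only move, which is impossible, as she does not pass $e$ in it. In the votes $v_x$ she has nobody to pass. Hence she passes other candidates only in copies of $u$. Each such move costs at least $w_i>t/2$, so there is exactly one, and in it she passes all of $T$. She passes nobody outside $T$ in any vote, and her margins over those candidates are only $2$, so none of them can pass her. This move therefore takes her from position $i$ to position $1$, and $L_i\le t$. The induction is complete.

Finally, some move of cost $w_m$ takes the last candidate to a position $i<m$, so $L_m\le w_m+2w_i\le3w_m$. The bounds on the scores follow from~\eqref{eq:sandwich}.
\end{proof}

It follows that the factor-$2$ monotone approximation of Caragiannis et al.\ (2014) has no constant-factor counterpart among neutral additive distances.

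\begin{corollary}
Let $m\ge5$, let $d$ be neutral, and let $\R_d$ be monotone. Write $s_D$ for the Dodgson score. If $s_D\le\score\le\rho\,s_D$ for all candidates in all elections, then $\rho\ge(m-2)/2$.
\end{corollary}
\begin{proof}
Two voters who rank $c$ in positions $1$ and $m-1$ show that $L_{m-1}\ge m-2$. Now take all votes with $e$ and $c$ in positions $m-2$ and $m-1$, and equally many votes with $c$ first. Then $c$ ties with $e$ and beats everybody else, so $s_D(c)=1$ and $w_{m-1}\le\score(c)\le\rho$. Theorem~\ref{thm:structure} gives $m-2\le2\rho$.
\end{proof}

One might expect that Theorem~\ref{thm:structure} could be strengthened to say that every monotone rule $\R_d$ is a positional replacement rule. This is not so, and neither of its constants can be lowered.

\begin{proposition}\label{prop:sharp}
For every $m\ge5$ there is a neutral metric $d$ with $w_2=\dots=w_m=1$, $L_{m-1}=2$ and $L_m=3$, such that $\R_d$ is monotone and is not a positional replacement rule.
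\end{proposition}
\begin{proof}
Give cost $1$ to the swap of the last two candidates, and to every move that fixes the last candidate and takes nobody from position $m-1$ to position $1$ or from $1$ to $m-1$. Give cost $3$ to every move that takes somebody from position $m$ to position $1$ or from $1$ to $m$. All other moves cost $2$. These costs are symmetric and neutral. Two moves of cost $1$ cannot carry a candidate between positions $m$ and $1$, so the triangle inequality holds. The values of $w$ and $L$ are as stated, and $L_j=1$ for $2\le j\le m-2$.

Fix a candidate $c$. For $A,T\subseteq C\setminus\{c\}$, put $F(A,T)=0$ if $A\cap T=\emptyset$, and otherwise define $F(A,T)$ by the table
\[
\begin{array}{c|ccc}
 & |A|\le m-3 & |A|=m-2 & |A|=m-1\\ \hline
A\not\subseteq T & 1&1&2\\
A\subseteq T & 1&2&3
\end{array}
\]
If $A$ is the set of candidates above $c$ in a vote, then $F(A,T)$ is the least cost of placing $c$ above all of $T$. There is one \emph{exception}: if $c$ is last and $T$ consists of the candidate just above her, the least cost is $1$. The lower bounds follow from the list of moves of cost $1$ and from $L_m=3$. The first column and the second row are attained by taking $c$ to the top. For the other two entries, put some $x\in A\setminus T$ first, $c$ second, and the old leader third unless she is $x$; keep the last candidate in place unless she is $c$.

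The score of $c$ is the least total cost of placing her above a set $T_i$ in each vote $i$, subject to every rival lying in more than half of the sets $T_i$. Take an optimal choice with the fewest exceptions, and suppose that $T_i=\{e\}$ is one. Replacing $T_i$ by $\emptyset$ saves $1$. By optimality, $e$ now lies in at most half of the sets, while every other rival still lies in more than half. So some nonempty $T_h$ omits $e$. Add $e$ to $T_h$. This raises the cost by at most $1$. Indeed, if the cost of $T_h$ was $0$, then either $|A|\le m-3$, or $|A|=m-2$ and $|T_h|=1$, and the new cost is at most $1$. If $T_h$ was an exception, the new cost is $2$. Otherwise the two costs are in the same column of the table. We have obtained an optimal choice with fewer exceptions, a contradiction.

Hence $\score(c)$ is the minimum of $\sum_iF(A_i,T_i)$, where $A_i$ is the set of candidates above $c$ in vote $i$. The value $F(A,T)$ does not increase when $A$ shrinks. Moving a candidate up shrinks her sets $A_i$ and can only enlarge those of the others. So $\R_d$ is monotone.

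Now consider two kinds of votes: those with $a$ first and $b$ in position $m-2$, and those with $b$ first and $a$ in position $m-1$. With one vote of each kind, $\R_d$ elects $b$ and not $a$. A positional replacement rule that does the same has $\pi_{m-2}<\pi_{m-1}$. With $K$ copies of every vote of either kind, this rule again does not elect $a$, as $s_\pi(b)=\pi_{m-2}$ and $s_\pi(a)=\pi_{m-1}$. But there is no Condorcet winner and $\score(a)=g_{m-1}=1$, so $\R_d$ elects $a$.
\end{proof}

For this metric, a candidate who is ranked first by one of two voters and last by the other has $\score(c)=3$ and $s_w(c)=1$.

We now turn to exact characterizations. When the candidate set varies, we assume that $d$ specifies a neutral metric for every finite subset of an infinite pool of candidates. In general these metrics need not be related. We call $d$ \emph{hereditary} if swapping the last two candidates always costs $1$, and deleting a candidate from two votes never increases the distance between them. The swap distance and the discrete distance are both hereditary.

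\begin{theorem}\label{thm:char}
Let $d$ be neutral.
\begin{itemize}
\item[(a)] For a fixed set of $m\ge5$ candidates, $\R_d$ is the voter replacement rule if and only if it is monotone and, in every two-voter election, the first choices of both voters are winners.
\item[(b)] For variable candidate sets, $\R_d$ is the voter replacement rule if and only if it is monotone and Pareto-independent.
\item[(c)] For variable candidate sets and hereditary $d$, $\R_d$ is the voter replacement rule if and only if it is monotone.
\end{itemize}
\end{theorem}
\begin{proof}
The voter replacement rule is monotone by Proposition~\ref{prop:positional}, and it clearly elects both first choices of two voters. Suppose that all $n$ voters prefer $y$ to $z$. Then $s_r(z)\ge\lfloor n/2\rfloor+1$, while any voter's first choice has score at most $\lfloor n/2\rfloor$, so $z$ does not win. Moving some $c\ne z$ to the top of some votes leaves $y$ above $z$ everywhere. After such moves, $c$ beats $z$ whenever she equals or beats $y$. So deleting $z$ changes no other score, and the rule is Pareto-independent.

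For the converse directions it is enough to show that $L_j=w_2$ for all $j\ge2$, since then~\eqref{eq:sandwich} gives $\score=w_2s_r$.

(a) Let the first voter rank $a$ first and $b$ second, and let the second voter rank $b$ first and $a$ in position $j$. Both $a$ and $b$ win, so $L_j=L_2$. A move in which the leader is passed takes somebody else to the top, so $g_2\ge L_2$. By Proposition~\ref{prop:leader}, $g_2=w_2$. Hence $L_j=w_2$.

(b) In the election just described, both voters prefer $b$ to every candidate outside $\{a,b\}$. Deleting those candidates leaves the votes $a\succ b$ and $b\succ a$, where both candidates win because $d$ is symmetric. So $a$ and $b$ win the original election, and the proof of (a) applies whenever $m\ge5$. A smaller election can be padded with candidates at the bottom of all votes. This changes the outcome of neither rule, so the two rules agree on it as well.

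(c) Restricting a move to a pair of candidates whose order it reverses shows that it costs at least $1$. Hence $w_j=1$ for all $j\ge2$ and all candidate sets. Given $C$ with $|C|=m\ge2$, take a superset of $2m+1$ candidates. By Proposition~\ref{prop:leader}, in some move of cost $1$ the candidate $x$ in position $2m$ passes the leader $y$. Each of the $2m-2$ candidates between them is passed by $x$ or passes $y$. So either $x$ passes at least $m-1$ candidates, or $y$ does so in the reverse move. By neutrality we may assume that the passing candidate and $m-1$ of those she passes form the set $C$. Restricting the move to $C$ gives $L_m=1$. By Proposition~\ref{prop:order}(i), $L_j=1$ for all $j\ge2$.
\end{proof}

Both conditions in (a) are needed. The rule of Proposition~\ref{prop:sharp} is monotone. The metric that charges $1$ for keeping the leader and $2$ for changing her meets the two-voter condition, but it has $g_2>w_2$, so its rule is not monotone.

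The triangle inequality was not used in Propositions~\ref{prop:order} and~\ref{prop:leader} or in Theorem~\ref{thm:char}. Applying them to the costs $d^{\,p}$ shows that Theorem~\ref{thm:char} remains true when the $\ell_1$-norm is replaced by any $\ell_p$-norm with $1\le p<\infty$.

We end with Young's rule and Maximin. Here small elections are enough, and we need neither neutrality nor additivity.

\begin{theorem}\label{thm:young}
Fix a set of $m$ candidates. With respect to the Condorcet consensus, no votewise distance rationalizes Maximin if $m\ge3$, and none rationalizes Young's rule if $m\ge5$.
\end{theorem}
\begin{proof}
Suppose that a metric $d$ and norms $N_n$ rationalize Maximin. Let $L(u,x)$ be the distance from a vote $u$ to the nearest vote with $x$ first. In a two-voter election $(u,v)$ we have $\score(x)=N_2(L(u,x),L(v,x))$. If the first choices $a$ of $u$ and $b$ of $v$ differ, both are Maximin winners, so
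\[
L(v,a)\,N_2(0,1)=L(u,b)\,N_2(1,0).
\]
Keeping $u$ fixed and varying $v$, we see that $L(v,a)$ depends only on $a$ and on the first choice of $v$. Hence the winners of a two-voter election depend only on the two first choices. But Maximin elects $x$ when the votes begin with $a\succ x\succ b$ and $b\succ x\succ a$, and not when they begin with $a\succ b\succ x$ and $b\succ a\succ x$. This is a contradiction.

Now suppose that $d$ and the norms $N_n$ rationalize Young's rule. Let $t$ be the least cost of a move, and call moves of cost $t$ \emph{cheap}. Let $\nu_n$ be the least value of $N_n$ on a standard basis vector, and call a voter whose coordinate attains it \emph{light}. In an $n$-voter election without a Condorcet winner, every score is at least $\nu_nt$, and this value can be attained only by using cheap moves alone. In particular, a candidate wins such an election if one cheap move by a light voter makes her the Condorcet winner.

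\emph{Case 1: in some cheap move from $u$ to $u'$, a candidate $x$ passes $y$ and is above some candidate $e$ in both votes.} Take two more candidates $z,z'$. Let a light voter cast $u$, and let four other voters cast
\[
z\succ y\succ x\succ\cdots,\qquad z'\succ y\succ x\succ\cdots,\qquad e\succ x\succ\dots\succ y\quad\text{(twice)}.
\]
Here $z$ beats $y$, $y$ beats $x$, and $x$ beats everybody except $y$. So there is no Condorcet winner. The move makes $x$ the Condorcet winner, so $x$ wins. However, each voter ranks $x$ above exactly one of $y$ and $e$, so no deletion of voters lets her beat both. As a first choice of any voter needs at most four deletions, $x$ is not a Young winner, a contradiction.

\emph{Case 2: in every cheap move, a candidate who passes somebody is passed by all who were below her.} Take a cheap move from a vote $u$. The candidate $x$ in the last changed position passes somebody and is passed by nobody, so she is last in $u$. If she passes only the leader, the reverse move takes the last candidate to the top, and we use that move instead. Thus we may assume that $x$ passes a candidate $y$ other than the leader $a$ of $u$. Take two more candidates $e,f$. Let a light voter cast $u$, and let two other voters cast
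\[
v_2:\ y\succ x\succ a\succ\cdots,\qquad v_3:\ x\succ e\succ a\succ\cdots.
\]
Here $a$ beats $y$, $y$ beats $x$, and $x$ beats everybody except $y$. So there is no Condorcet winner, and the move shows that $\score(x)=\nu_3t$. The three first choices are distinct, so deleting one voter produces no Condorcet winner, and $a$ is a Young winner. Hence $\score(a)=\nu_3t$, and cheap moves alone make $a$ the Condorcet winner.

In these moves $a$ must pass $x$ in $v_2$ or in $v_3$. If she passes somebody in $v_2$, she falls below $e$ and $f$ there, so to beat $e$ she must pass $e$ in $v_3$. If she passes somebody in $v_3$, she falls below $y$ and $f$ there, so to beat $y$ she must pass $y$ in $v_2$. Thus she passes somebody in both votes and ends up below $f$ in both. Then $f$ beats her, a contradiction.
\end{proof}

\section{Conclusions and Future Research}\label{sec:conclusions}

For neutral additive distances and at least five candidates, monotonicity leaves little freedom. Whatever a candidate pays for the smallest improvement in a vote, three times as much takes her to the top of it. In this sense all monotone rules of this kind are variants of voter replacement, and one further condition identifies the voter replacement rule exactly. Of the three rules studied by Elkind et al.\ (2012), it is the only one that has a votewise rationalization with respect to the Condorcet consensus.

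Theorem~\ref{thm:structure} gives a necessary condition for monotonicity, and we do not have one that is also sufficient. Proposition~\ref{prop:sharp} shows that a complete list must go beyond the positional replacement rules. It also shows that the factor $3$ is optimal for the prices $w$, but we do not know whether other prices always achieve a smaller factor. Our results on monotonicity leave open the cases of non-neutral metrics and of a fixed set of three or four candidates. Finally, Theorem~\ref{thm:young} concerns the Condorcet consensus only. It would be interesting to settle the same question for strong unanimity, which rationalizes Kemeny's rule.

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}

\item Aubin, J.-B., Rolland, A., Gavra, I., Gannaz, I., \& Kouassi, J.~A. (2026). Deepest voting on rankings. arXiv:2603.15215.

\item Brandt, F. (2009). Some remarks on Dodgson's voting rule. \emph{Mathematical Logic Quarterly}, 55(4), 460--463.

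\item Campbell, D., \& Nitzan, S. (1986). Social compromise and social metrics. \emph{Social Choice and Welfare}, 3, 1--16.

\item Caragiannis, I., Kaklamanis, C., Karanikolas, N., \& Procaccia, A.~D. (2014). Socially desirable approximations for Dodgson's voting rule. \emph{ACM Transactions on Algorithms}, 10(2), Article~6.

\item Ching, S. (1996). A simple characterization of plurality rule. \emph{Journal of Economic Theory}, 71, 298--302.

\item Elkind, E., Faliszewski, P., \& Slinko, A. (2011). Homogeneity and monotonicity of distance-rationalizable voting rules. In \emph{Proceedings of AAMAS 2011}.

\item Elkind, E., Faliszewski, P., \& Slinko, A. (2012). Rationalizations of Condorcet-consistent rules via distances of Hamming type. \emph{Social Choice and Welfare}, 39, 891--905. arXiv:1009.0300.

\item Elkind, E., Faliszewski, P., \& Slinko, A. (2015). Distance rationalization of voting rules. \emph{Social Choice and Welfare}, 45, 345--377.

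\item Faliszewski, P., Hemaspaandra, E., \& Hemaspaandra, L.~A. (2009). How hard is bribery in elections? \emph{Journal of Artificial Intelligence Research}, 35, 485--532.

\item Fishburn, P.~C. (1973). \emph{The Theory of Social Choice}. Princeton University Press.

\item Fishburn, P.~C. (1977). Condorcet social choice functions. \emph{SIAM Journal on Applied Mathematics}, 33, 469--489.

\item Hadjibeyli, B., \& Wilson, M.~C. (2016). Distance rationalization of social rules. arXiv:1610.01902.

\item Meskanen, T., \& Nurmi, H. (2008). Closeness counts in social choice. In M.~Braham \& F.~Steffen (Eds.), \emph{Power, Freedom, and Voting}. Springer.

\item Nitzan, S. (1981). Some measures of closeness to unanimity and their implications. \emph{Theory and Decision}, 13, 129--138.

\item Young, H.~P. (1977). Extending Condorcet's rule. \emph{Journal of Economic Theory}, 16, 335--353.

\end{list}

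\end{document}
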